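# Agnostic Active Learning, Aggressive Selective Classification and the Doubling Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pointwise-competitive selective classifier never deviates from the best hypothesis on a point that it accepts. Gelbhart and El-Yaniv showed that such classifiers have a fast rejection rate exactly when one particular disagreement-based active learner has exponential speedup. They asked for a similar correspondence between aggressive methods.

We give a correspondence that covers every active learner. Let $R^*$ be the best risk in the class. For every VC class and every marginal distribution, the following are equivalent: (i) aggressive selective classification has a fast rejection rate; (ii) the disagreement metric has a polylogarithmic doubling number; (iii) risk $R^*+\epsilon$ is attainable with $\mathrm{poly}(R^*/\epsilon,\log(1/\epsilon))$ labels; (iv) some active learner attains risk $O(\epsilon)$ with $\mathrm{polylog}(1/\epsilon)$ labels whenever $R^*\le\epsilon$. Thus agnostic exponential speedup is determined by the metric alone, and any constant-factor approximation can be upgraded to the exact agnostic guarantee. For linear classifiers and threshold networks of fixed size, under every marginal, we also prove that exponential speedup by any agnostic active learner requires a polylogarithmic disagreement coefficient.

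**Keywords:** active learning, selective classification, agnostic case, doubling dimension, disagreement coefficient, label complexity

## 1 Introduction

**Selective classification** allows a predictor to decline to answer [5, 7]. From $m$ labeled examples the learner builds a pair $(f,g)$, which predicts $f(x)$ if $g(x)=1$ and abstains otherwise. Let $f^*$ be a best hypothesis in a class $\mathcal F$ of VC dimension $d$, and let $R^*$ be its risk. The pair is *pointwise-competitive* if it agrees with $f^*$ wherever it predicts [22]. Its rejection rate is *fast* if it abstains on mass at most $R^*+1/m$, up to logarithmic factors.

In **active learning**, the learner chooses which labels to see. The goal is an exponential speedup, in which the number of labels depends on the accuracy $\epsilon$ only through $\log(1/\epsilon)$ and the ratio $R^*/\epsilon$. A polynomial dependence on this ratio is unavoidable in general [17].

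Hanneke's **disagreement coefficient** $\theta$ [11] links the two subjects. Extending a result for the realizable case [8], Gelbhart and El-Yaniv [9] proved that three conditions are equivalent: a fast pointwise-competitive rejection rate, a polylogarithmic $\theta$, and exponential speedup of their algorithm Active-ILESS. That algorithm is defensive, since it queries wherever two plausible hypotheses disagree. An aggressive learner may skip most of these points, and their theorem leaves open when such a learner can succeed. Their main open question asks for a correspondence between aggressive selective classifiers and aggressive active learners. They identify the passage from a general active learner to a selective classifier as the harder direction.

We answer this question with no restriction on the active learner. On the selective side, we allow the classifier to deviate from $f^*$ on accepted mass of order $\gamma(R^*+d/m)$, for an arbitrarily small constant $\gamma$. The case $\gamma=0$ is pointwise-competitiveness. The role of $\theta$ passes to the **doubling number** $D$, the number of balls of radius $r/2$ needed to cover a ball of radius $r$ in $\mathcal F$.

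Our main contribution is Theorem 1, the equivalence of conditions (i)–(iv) of the abstract. Figure 1 shows its proof. The implications are quantitative. Any learner that reaches $C$ times the noise level with $N$ labels forces $D\le (CN)^{O(dC)}$ at the corresponding scale. Conversely, a new learner reaches risk $R^*+\epsilon$ with
$$(2+R^*/\epsilon)^{O(d)}\,D^{O(1)}\log^2(1/\epsilon)$$
labels. The exponents $O(dC)$ and $O(d)$ are of optimal order, and the equivalence fails if (iv) is weakened to noiseless learning (Appendix A).

$$
\begin{array}{ccccc}
\text{(i) fast rejection}&\overset{\text{Thms. 6, 7}}{\Longleftrightarrow}&\text{(ii) polylogarithmic }D&\overset{\text{Thm. 10}}{\Longrightarrow}&\text{(iii) risk }R^*+\epsilon\\[4pt]
&&\Big\Uparrow\ {\scriptstyle\text{Thm. 13}}&&\Big\Downarrow\\[4pt]
&&\text{(iv) some factor }C&\Longleftarrow&\text{factor }2
\end{array}
$$

*Figure 1: The main equivalence.*

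Our second contribution is a direct reduction from an arbitrary active learner to a selective classifier (Theorem 14). It works at a single $f^*$, as the results of [9] do, and it loses nothing in $d$.

Our third contribution concerns linear classifiers and Boolean combinations of them. In fixed dimension, and for every marginal, we show that Active-ILESS has exponential speedup whenever any agnostic active learner does (Corollary 18).

Several earlier results are close to ours. Zhang and Chaudhuri [23] turn a selective predictor with guaranteed error into an agnostic active learner. They prove sufficiency only, and they need error of order $\epsilon$ on a ball of radius of order $R^*+\epsilon$. We need only error equal to a fixed fraction of the radius. Dasgupta's splitting index [6] governs the realizable case. Price and Zhou [19] compete with the best agnostic learner for a given marginal, provided that $\epsilon$ exceeds a constant multiple of $R^*$. Our lower bounds share their idea of using noise to hide informative labels. Hanneke [14] determined the distribution-free leading term of the agnostic label complexity. Our learner borrows his idea of isolating a noisy region, and the use of Chow's loss on disagreement regions from [3, 20].

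The doubling number was used for passive learning in [4]. It was related to the quantity of [23] in [13], and to the star number in [15]. Metric lower bounds for active learning go back to [18] and are logarithmic in covering numbers, whereas ours is polynomial. The lower bounds in terms of $\theta$ in [21] hold for specially chosen marginals, whereas Theorem 17 holds for every marginal.

## 2 Definitions

Fix a class $\mathcal F$ of classifiers $\mathcal X\to\{\pm1\}$ with VC dimension $1\le d<\infty$, and a marginal $P$ on $\mathcal X$. We make the customary measurability assumptions. A *problem* is a conditional distribution of $Y$ given $X$. The problem *labeled by* a classifier $u$, which need not lie in $\mathcal F$, has $Y=u(X)$. For $A\subseteq\mathcal X$ put
$$R_A(h)=\Pr\{X\in A,\ h(X)\ne Y\},\qquad \rho_A(h,h')=P\{x\in A: h(x)\ne h'(x)\}.$$
We drop the subscript when $A=\mathcal X$. Let $R^*=\inf_{h\in\mathcal F}R(h)$, and let $f^*$ denote any minimizer.

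Let $B(u,r)=\{h\in\mathcal F:\rho(h,u)\le r\}$. For $V\subseteq\mathcal F$, the set $DIS(V)$ consists of the points on which two members of $V$ differ. Its complement is $AGR(V)$, and its mass is $\Delta V$. The disagreement coefficients are $\theta_f(r_0)=\sup_{r>r_0}\Delta B(f,r)/r$ and $\theta=\sup_{f\in\mathcal F}\theta_f$.

A family is *$\eta$-separated on $A$* if $\rho_A(h,h')>\eta$ for all distinct members. A maximal such subfamily of $V$ comes within $\rho_A$-distance $\eta$ of every member of $V$.

We write $\mathrm{polylog}(z)$ for a function $a\ln^b(2+z)$. The constants $a,b$ may depend on $\mathcal F$, $P$ and fixed parameters such as $\gamma$, but not on the problem. Throughout, $\epsilon,\delta\in(0,1/2]$, $\gamma\in(0,1]$, $m\ge2$ and $C\ge1$.

**Definition 2.1 (Doubling Number).** Let $\mathcal N(f,r)$ be the least number of balls $B(h,r/2)$, $h\in\mathcal F$, that cover $B(f,r)$. Then
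$$D(r_0)=\sup_{r\ge r_0}\ \sup_{f\in\mathcal F}\ \mathcal N(f,r).$$

As suggested for aggressive methods in [9], learners know $P$. Appendix B replaces this knowledge by unlabeled data.

**Definition 2.2 (Aggressive Selective Classification).** Put
$$\sigma=R^*+\frac{d+\ln(1/\delta)}{m}.$$
A selective learner is **$\gamma$-competitive** if, for every problem, $m$ and $\delta$, with probability at least $1-\delta$ its output $(f,g)$ satisfies
$$P\{x:g(x)=1,\ f(x)\ne f^*(x)\}\le\gamma\sigma\quad\text{for all }f^*.$$
It has a **fast rejection rate** if, under the same quantifiers, $P\{g=0\}\le\sigma\,\mathrm{polylog}(1/\sigma)$.

An active learner may be randomized, may adaptively query any points, and may return any classifier. A query at $x$ returns an independent draw of $Y$ given $X=x$. Stream-based and pool-based learners can be simulated in this model.

**Definition 2.3 (Exponential Speedup).** An active learner has **exponential speedup of degree $p$** if, for every problem, $\epsilon$ and $\delta$, with probability at least $1-\delta$ it returns a classifier of risk at most $R^*+\epsilon$ after at most
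$$(1+R^*/\epsilon)^p\,\mathrm{polylog}\big(1/(\epsilon\delta)\big)$$
queries. It has this speedup **at $f$** if the risk guarantee holds on every problem, and the query bound holds on the problems for which $f$ is a risk minimizer.

The $R^*$ exponential speedup of [9], together with passive example complexity, gives degree 2 at $f^*$ [9, Section 6]. The next requirement is much weaker.

**Definition 2.4.** An active learner is **$(C,\epsilon)$-accurate** if, on every problem with $R^*\le\epsilon$, it returns a classifier of risk at most $C\epsilon$ with probability at least $0.9$.

**Theorem 1.** *For every $\mathcal F$ of finite VC dimension and every $P$, the following are equivalent.*

- *(i) For every $\gamma$, some $\gamma$-competitive selective learner has a fast rejection rate.*
- *(ii) $D(r)\le\mathrm{polylog}(1/r)$.*
- *(iii) Some active learner has exponential speedup of some degree.*
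- *(iv) There is a constant $C$ such that, for every $\epsilon$, some $(C,\epsilon)$-accurate learner makes at most $\mathrm{polylog}(1/\epsilon)$ queries.*

## 3 Packing and Convergence Bounds

Haussler [16] proved that, under any probability measure, an $\eta$-separated subset of $\mathcal F$ has at most $e(d+1)(2e/\eta)^d$ members, for $\eta\le1$. Applying this to $P(\cdot\mid A)$ gives the following.

**Lemma 2 ([16]).** *If $P(A)\le b$ and $0<\eta\le b$, then a subset of $\mathcal F$ that is $\eta$-separated on $A$ has at most $(30b/\eta)^d$ members.*

**Lemma 3.** *If $f\in\mathcal F$ and $0<\eta\le r$, then an $\eta$-separated subset of $B(f,r)$ has at most $D(\eta/2)^{\lceil\log_2(2r/\eta)\rceil}$ members.*

**Proof.** Repeatedly cover each ball by balls of half the radius, until the radius is at most $\eta/2$. Each final ball contains at most one member. ∎

We need a passive bound with no factor $\log m$.

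**Lemma 4 ([1]).** *Let $a=(d+\ln(1/\delta))/m$. There is a passive learner that, from $m$ examples and with probability at least $1-\delta$, returns a classifier $u$, possibly outside $\mathcal F$, with*
$$R(u)\le 2.1R^*+O\big(\sqrt{R^*a}+a\big)=O(\sigma).$$
*The implied constants are universal.*

We also use two classical facts [2]. First, $O((d+\ln(1/\delta))/\eta^2)$ examples estimate all risks in $\mathcal F$ to within $\eta$. Second, $O((d\ln(2/\eta)+\ln(1/\delta))/\eta)$ random points hit every set of mass above $\eta$ in a family of VC dimension $d$. Each statement holds with probability at least $1-\delta$.

## 4 CLESS

A *committee* is a finite nonempty set $K\subseteq\mathcal F$. It predicts its common value $K(x)$ on $AGR(K)$ and abstains on $DIS(K)$. Define
$$\rho(h,K)=P\{x\in AGR(K):h(x)\ne K(x)\}.$$
ILESS [9] demands unanimity of a whole low-error set. Our strategy demands it only of a greedily chosen committee. The universal constants $c_1,c_2\ge1$ come from Lemma 5.

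> **Strategy 1: Committee Low-Error Selective Strategy (CLESS)**
>
> **Input:** $m$ labeled examples, $\delta$, $\gamma$.
>
> 1. Apply Lemma 4 to half of the sample, with confidence parameter $\delta/2$, to get $u$. Choose $\hat f\in\mathcal F$ with $\rho(\hat f,u)\le\inf_{h\in\mathcal F}\rho(h,u)+1/m$.
> 2. Let $\hat R$ be the empirical risk of $\hat f$ on the other half. Set $\hat r=c_1\big(\hat R+(d+\ln(1/\delta))/m\big)$ and $\eta=\gamma\hat r/c_2$.
> 3. Set $K=\{\hat f\}$. While some $h\in B(\hat f,\hat r)$ has $\rho(h,K)>\eta$, add it to $K$.
> 4. Return $(\hat f,g)$, where $g$ is the indicator of $AGR(K)$.

**Lemma 5.** *For suitable $c_1,c_2$, with probability at least $1-\delta$, we have $\sigma\le\hat r\le c_2\sigma$ and every $f^*$ lies in $B(\hat f,\hat r)$.*

**Proof.** Since $\inf_h\rho(h,u)\le R(u)+R^*$, Lemma 4 gives
$$R(\hat f)\le2R(u)+R^*+1/m=O(\sigma)$$
with probability at least $1-\delta/2$. Let $a=(d+\ln(1/\delta))/m$. By the multiplicative Chernoff bounds, with probability at least $1-\delta/2$ the numbers $\hat R+a$ and $R(\hat f)+a$ are within a universal factor of each other.

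Choose $c_1$ so that $\hat r\ge2(R(\hat f)+a)$ on this event. Then $\sigma\le\hat r=O(\sigma)$, and $\rho(\hat f,f^*)\le R(\hat f)+R^*\le\hat r$. ∎

**Theorem 6.** *CLESS is $\gamma$-competitive. On the event of Lemma 5, its abstain rate $\Delta K$ satisfies both of the following.*

*(a) $\Delta K\le c_2\,\sigma\,D\big(\gamma\sigma/(2c_2)\big)^{\lceil\log_2(2c_2/\gamma)\rceil}$.*

*(b) $\Delta K\le2P(G)$ for every minimizer $f^*$ and every set $G$ such that $\rho_{\mathcal X\setminus G}(h,f^*)\le\eta/4$ for all $h\in B(f^*,2\hat r)$.*

**Proof.** We have $\rho(h,h')\ge\rho(h,K)$ for every $h'\in K$. Hence the committee is $\eta$-separated, and the loop stops by Lemma 2. When it stops, $\rho(f^*,K)\le\eta\le\gamma\sigma$ for every $f^*$, which is $\gamma$-competitiveness. Part (a) follows from $\Delta K\le|K|\hat r$ and Lemma 3.

For (b), note that $B(\hat f,\hat r)\subseteq B(f^*,2\hat r)$. When $h$ joins $K$, the set $DIS(K)$ grows by a set $E\subseteq\{h\ne\hat f\}$ with $P(E)>\eta$. The triangle inequality through $f^*$ gives $P(E\setminus G)\le\eta/2$, so $P(E)\le2P(E\cap G)$. These increments are disjoint, and summing over them proves (b). ∎

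## 5 From Selective Classification to the Doubling Number

The converse needs only one value of $\gamma$, and only noiseless problems. Its final packing step is in the spirit of [13].

**Theorem 7.** *Let $r\le1/20$, $m=\lfloor1/(10r)\rfloor$ and $L\ge1$. Consider a $\gamma$-competitive learner with $\gamma\le1/(160(d+3))$, run with $\delta=0.1$ on $m$ examples labeled by $f\in\mathcal F$. If its abstain rate is at most $L/m$ with probability at least $0.9$, then*
$$\mathcal N(f,r)\le2(2400L)^d.$$

**Proof.** Let $\Pi$ be a maximal $r/2$-separated subset of $B(f,r)$, so that $\mathcal N(f,r)\le|\Pi|$. Fix $h\in\Pi$. Since $1/m\le20r$, the problem labeled by $h$ has $\gamma\sigma\le r/8$.

The classifiers $h$ and $f$ label the sample identically with probability at least $1-mr\ge0.9$. So when the learner is trained on the labels of $f$, with probability at least $0.7$ its output $(\hat f,g)$ satisfies
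$$P\{g=0\}\le20Lr\qquad\text{and}\qquad P\{g=1,\ \hat f\ne h\}\le r/8.$$
By averaging, a single output satisfies both inequalities for at least $0.7|\Pi|$ members $h$. Any two of these members differ on accepted mass at most $r/4$. They are therefore $r/4$-separated on $\{g=0\}$, and Lemma 2 bounds their number by $(2400L)^d$. ∎

## 6 Active-CLESS

Covering a ball of radius $R^*$ at resolution $\epsilon$ may take $D^{\log_2(R^*/\epsilon)}$ hypotheses. This is too many for (iii), even when $D$ is polylogarithmic. Our learner avoids this cost by alternating between the two reasons for abstention that are distinguished at the end of [9]. It first enlarges its committee, so as to reject where knowledge is lacking. It then queries the rejected region and prunes the committee, so as to keep rejecting only where labels are noisy.

Pruning uses Chow's risk [5], with cost $1/4$ for abstention:
$$R^\perp(K)=R_{AGR(K)}(K)+\tfrac14\Delta K.$$
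Put $J=\lceil\log_2(1/\epsilon)\rceil$, $r_j=2^{1-j}$ and $\eta_j=r_j/32$, so that $\epsilon<r_J\le2\epsilon$. At stage $j$, to *query $A$ with complexity $v$* means to request the labels of
$$\big\lceil c_3\,(P(A)/\eta_j)^2\,(v+\ln(J/\delta))\big\rceil\tag{1}$$
independent draws from $P(\cdot\mid A)$, where $c_3$ is a large universal constant. A null set requires no queries, and ties are broken arbitrarily.

> **Strategy 2: Active-CLESS**
>
> **Input:** $\epsilon$, $\delta$. **Initialize:** $K_0$ consists of one arbitrary hypothesis.
>
> **For $j=1,\dots,J$:**
>
> 1. Let $V_j=\{h\in\mathcal F:\rho(h,K_{j-1})\le r_j\}$. Let $H_j$ be the union of $K_{j-1}$ and a maximal $\eta_j$-separated subset of $V_j$.
> 2. Query $DIS(H_j)$ with complexity $|H_j|$. Let $K_j\subseteq H_j$ be a committee of least empirical Chow risk on these examples.
> 3. Query $DIS(K_j)$ with complexity $d$. Let $h_j\in\mathcal F$ minimize the empirical risk on these examples. Let $u_j$ equal $K_j$ on $AGR(K_j)$ and $h_j$ elsewhere.
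>
> **Set $\hat f=u_J$. For $j=J-1,\dots,1$:**
>
> 4. Query $\{u_j\ne\hat f\}$ with complexity 1, and estimate $R(u_j)-R(\hat f)$. If the estimate is at most $-\eta_j$, set $\hat f=u_j$.
>
> **Return** $\hat f$.

Let $\mathcal E$ be the event that the following hold at all stages:

- (E1) $R^\perp(K_j)\le R^\perp(K)+\eta_j$ for every committee $K\subseteq H_j$.
- (E2) $R_{DIS(K_j)}(h_j)\le R_{DIS(K_j)}(h)+\eta_j$ for every $h\in\mathcal F$.
- (E3) The estimate in step 4 is accurate to within $\eta_j$.

There are fewer than $2^{|H_j|}$ committees in $H_j$, and they all behave identically outside $DIS(H_j)$. Conditionally on the past, Hoeffding's inequality therefore gives (E1) and (E3), and the VC bound gives (E2), each with failure probability at most $\delta/(3J)$. Hence $\Pr(\mathcal E)\ge1-\delta$.

Below we assume that $f^*$ exists. Otherwise the same arguments apply along a minimizing sequence, since $\mathcal E$ does not depend on $f^*$.

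The key fact is that if pruning moves the committee far from $f^*$, then $u_j$ is better than $f^*$.

**Lemma 8.** *Given $\mathcal E$, if $f^*\in V_j$, then*
$$R^\perp(K_j)\le R^*+2\eta_j\qquad\text{and}\qquad R(u_j)\le R^*+5\eta_j-\tfrac12\rho(f^*,K_j).$$

**Proof.** Choose $h\in H_j$ with $\rho(h,f^*)\le\eta_j$. Applying (E1) to $\{h\}$ gives the first inequality.

Let $A=AGR(K_j)$ and $E=\{x\in A:h(x)\ne K_j(x)\}$. Adding $h$ to $K_j$ turns exactly the predictions on $E$ into abstentions. So (E1), applied to $K_j\cup\{h\}$, gives
$$R_E(K_j)\le\tfrac14P(E)+\eta_j.$$
On $E$ exactly one of $h$ and $K_j$ is correct, and on $A\setminus E$ they agree. Consequently,
$$R_A(K_j)-R_A(h)=2R_E(K_j)-P(E)\le2\eta_j-\tfrac12P(E).$$
We also have $R_A(h)\le R_A(f^*)+\eta_j$ and $P(E)\ge\rho(f^*,K_j)-\eta_j$. Thus
$$R_A(u_j)\le R_A(f^*)+\tfrac72\eta_j-\tfrac12\rho(f^*,K_j).$$
Adding (E2), applied to $f^*$, completes the proof. ∎

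**Lemma 9.** *Given $\mathcal E$, the output satisfies $R(\hat f)\le R^*+\epsilon$. Moreover, for every $i\ge1$, both $\Delta K_i$ and $R(u_i)$ are at most $8R^*+8\eta_i$.*

**Proof.** By (E3), step 4 never increases $R(\hat f)$, and after its iteration $j$ we have $R(\hat f)\le R(u_j)+2\eta_j$. Both $\Delta K_i$ and $R(u_i)$ are at most $4R^\perp(K_i)$. For the second claim it therefore suffices to show
$$R^\perp(K_i)\le2R^*+2\eta_i.\tag{2}$$

Suppose first that $f^*\in V_j$ for all $j\le J$. Then Lemma 8 gives (2), and $R(\hat f)\le R(u_J)\le R^*+5\eta_J\le R^*+\epsilon$.

Otherwise, since $V_1=\mathcal F$, there is a first $j\ge1$ with $f^*\notin V_{j+1}$, and $j<J$. Then $\rho(f^*,K_j)>r_{j+1}=16\eta_j$, so Lemma 8 gives
$$R(u_j)\le R^*-3\eta_j.$$
It follows that $R(\hat f)\le R^*$, and also that $R^*\ge3\eta_j$. For $i\le j$, (2) follows from Lemma 8. For $i>j$, we have $K_{i-1}\subseteq H_i$, so (E1) gives $R^\perp(K_i)\le R^\perp(K_{i-1})+\eta_i$. Summing, $R^\perp(K_i)\le R^*+3\eta_j\le2R^*$. ∎

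**Theorem 10.** *Let $\kappa=1+R^*/\epsilon$ and $M=(240\kappa)^dD(\epsilon/64)^8$. Without knowing $R^*$ or $D$, with probability at least $1-\delta$, Active-CLESS returns a classifier of risk at most $R^*+\epsilon$ after*
$$O\big(M^3\log^2(1/\epsilon)\log(1/\delta)\big)$$
*queries.*

**Proof.** Assume $\mathcal E$. By Lemma 9, it remains only to count queries.

Lemma 9 gives $\Delta K_{j-1}\le8\kappa r_j$, and this also holds for $j=1$. Take a maximal subset of $V_j$ that is $r_j$-separated on $DIS(K_{j-1})$. By Lemma 2 it has at most $(240\kappa)^d$ members. Any two members of $V_j$ differ on mass at most $2r_j$ inside $AGR(K_{j-1})$. Hence $V_j$ is covered by $(240\kappa)^d$ balls of radius $4r_j$ with centers in $\mathcal F$.

By Lemma 3, step 1 adds at most $M$ hypotheses. Each of them enlarges the disagreement set by at most $r_j$. Therefore
$$|H_j|\le1+JM,\qquad \Delta H_j\le8\kappa r_j+Mr_j\le2Mr_j.$$
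By (1), step 2 makes $O(M^2(JM+\ln(J/\delta)))$ queries. By Lemma 9, the sets queried in steps 3 and 4 have mass at most $16R^*+16\eta_j=O(\kappa\eta_j)$. These steps make $O(\kappa^2(d+\ln(J/\delta)))$ queries. Summing over the $J$ stages gives the bound. ∎

## 7 From Active Learning to the Doubling Number

An arbitrary active learner has no explicit rejection region. We extract one by taking the set that it queries densely.

**Lemma 11.** *Suppose that on a problem $Q$ an active learner makes at most $N$ queries with probability at least $0.9$. For every $r>0$ there is a set $G$ with $P(G)\le10Nr$ and the following property. Let $Q'$ differ from $Q$ only on a set $A$ with $A\cap G=\emptyset$ and $P(A)\le r$. Then the laws of the output under $Q$ and $Q'$ are within total variation distance $0.2$.*

**Proof.** Let $\nu(A)$ be the expected number of the first $N$ queries that fall in $A$ under $Q$. This is a measure of total mass at most $N$. Let $G$ be the positive set in a Hahn decomposition of $\nu-P/(10r)$. Then $P(G)\le10r\nu(G)\le10Nr$, and every $A$ as in the statement has $\nu(A)\le0.1$.

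Couple the two runs, using the same internal randomness and the same answers outside $A$. They coincide unless the run on $Q$ makes more than $N$ queries, or one of its first $N$ queries falls in $A$. Each event has probability at most $0.1$. ∎

**Lemma 12.** *Let $u$ be any classifier, and let $r=4(C+1)\epsilon$. Suppose that a $(C,\epsilon)$-accurate learner makes at most $N$ queries, with probability at least $0.9$, on the problem labeled by $u$. Then there is a set $G$ with $P(G)\le10Nr$ such that*
$$\{h\in B(u,r):\rho_G(h,u)\le\epsilon\}$$
*has diameter at most $r/2$.*

**Proof.** Take $G$ from Lemma 11, and let $h$ belong to the displayed set. Consider the labeling that equals $u$ on $G$ and $h$ elsewhere. Under it, $R^*\le R(h)\le\epsilon$. So with probability at least $0.9$, the output is within $C\epsilon$ of this labeling, and hence within $(C+1)\epsilon=r/4$ of $h$.

This labeling differs from $u$ only on $\{h\ne u\}\setminus G$, which has mass at most $r$. By Lemma 11, the output on the labels of $u$ is within $r/4$ of $h$ with probability at least $0.7$. For any two members $h,h'$ these events intersect, so $\rho(h,h')\le r/2$. ∎

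Lemma 12 handles the hypotheses that are close to $u$ on $G$. The others can be brought closer to the center by changing the center on $G$, and Lemma 2 shows that few new centers are needed.

**Theorem 13.** *Suppose that a $(C,\epsilon)$-accurate learner never makes more than $N\ge1$ queries. Then, for $r=4(C+1)\epsilon$ and every $f\in\mathcal F$,*
$$\mathcal N(f,r)\le\big(2400(C+1)N\big)^{d(8C+9)}.$$

**Proof.** For $t\le r$, let $n(t)$ be the supremum, over all classifiers $u$, of the number of balls $B(h,r/2)$, $h\in\mathcal F$, needed to cover $B(u,t)$. Thus $n(t)=0$ for $t<0$.

Fix $u$ and $t\in[0,r]$, and take $G$ from Lemma 12. The members $h$ of $B(u,t)$ with $\rho_G(h,u)\le\epsilon$ fit in one ball.

Let $h_1,\dots,h_s$ be a maximal subset of $\mathcal F$ that is $\epsilon/2$-separated on $G$. By Lemma 2,
$$s\le S:=(2400(C+1)N)^d.$$
Let $u_i$ equal $h_i$ on $G$ and $u$ elsewhere. Every remaining $h\in B(u,t)$ has $\rho_G(h,u)>\epsilon$, and has $\rho_G(h,h_i)\le\epsilon/2$ for some $i$. For that $i$,
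$$\rho(h,u_i)=\rho(h,u)-\rho_G(h,u)+\rho_G(h,h_i)\le t-\epsilon/2.$$
Hence $n(t)\le1+S\,n(t-\epsilon/2)$. Since $r/(\epsilon/2)=8C+8$, we obtain
$$n(r)\le\sum_{0\le i\le8C+8}S^i\le S^{8C+9}.\qquad∎$$

**Proof of Theorem 1.** Theorem 6(a) gives (ii)⇒(i). Theorem 7 gives (i)⇒(ii), because for $r>1/20$ Lemma 2 bounds $\mathcal N(f,r)$ by $1200^d$. Theorem 10 gives (ii)⇒(iii), with degree $3d$.

For (iii)⇒(iv), run the learner with $\delta=0.1$, and stop it if it would exceed the query bound for $R^*=\epsilon$. The result is $(2,\epsilon)$-accurate. Finally, Theorem 13 with $\epsilon=r/(4(C+1))$ gives (iv)⇒(ii) for $r\le2$, and $\mathcal N(f,r)=1$ for larger $r$. ∎

## 8 A Reduction from Any Active Learner to CLESS

Theorem 13 uses a query bound on all problems, and it has $d$ in the exponent. For a learner with the exact agnostic guarantee, both features can be removed. We reject the region that the learner queries densely, replace the labels there by coin flips, and run the learner again. Each repetition roughly halves the error that remains outside the rejected region.

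**Theorem 14.** *Let $f\in\mathcal F$, $L\ge1$ and $p\ge2$. Suppose that an active learner attains risk $R^*+\epsilon$ with probability at least $0.9$ on every problem. Suppose also that, whenever $f$ is a risk minimizer, it makes at most $L(1+R^*/\epsilon)^p$ queries with probability at least $0.9$. Let $\alpha\in(0,1]$, $r=4\epsilon/\alpha$ and $k=\lceil\log_2(2/\alpha)\rceil$. Then there is a set $W$ with*
$$P(W)\le(41L/\alpha)^{p^k}r\qquad\text{and}\qquad\rho_{\mathcal X\setminus W}(h,f)\le\alpha r\quad\text{for all }h\in B(f,r).$$

**Proof.** Let $W_0=\emptyset$. Given $W_j$, let $Q_j$ have fair-coin labels on $W_j$ and the labels of $f$ elsewhere. Then $f$ is a risk minimizer, with risk $P(W_j)/2$. Put $z_j=1+P(W_j)/\epsilon$. Apply Lemma 11 to $Q_j$ with $N=\lfloor Lz_j^p\rfloor$ to get $G_j$, and set $W_{j+1}=W_j\cup G_j$. Then
$$z_{j+1}\le z_j+40Lz_j^p/\alpha\le(41L/\alpha)z_j^p.$$
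Since $z_0=1$, we get $z_k\le(41L/\alpha)^{p^k}$. This proves the mass bound for $W=W_k$.

Fix $h\in B(f,r)$, and put $b_j=\rho_{\mathcal X\setminus W_j}(h,f)$. Obtain $Q'$ from $Q_j$ by flipping the labels on $\{h\ne f\}\setminus W_{j+1}$, a set of mass $b_{j+1}\le r$. Under $Q'$, the risk of $h$ is $P(W_j)/2+b_j-b_{j+1}$.

By Lemma 11, some output meets the risk guarantee for both $Q_j$ and $Q'$. Every classifier incurs risk $P(W_j)/2$ on $W_j$. So outside $W_j$, this output is within $\epsilon$ of $f$, and within $b_j-b_{j+1}+\epsilon$ of the labels of $Q'$. The triangle inequality gives
$$b_{j+1}\le b_j-b_{j+1}+2\epsilon.$$
Thus $b_{j+1}\le b_j/2+\epsilon$, and $b_k\le2^{-k}r+2\epsilon\le\alpha r$. ∎

**Corollary 15.** *If any active learner has exponential speedup at $f$, then for every $\gamma$, CLESS has a fast rejection rate on the problems for which $f$ is a risk minimizer.*

**Proof.** Work on the event of Lemma 5. If $\hat r\ge1$, the abstain rate is at most $c_2\sigma$. Otherwise apply Theorem 14 with $r=2\hat r$ and $\alpha=\gamma/(8c_2)$. Then $\alpha r=\eta/4$ and $\epsilon=\eta/16\ge\gamma\sigma/(16c_2)$, so we may take $L=\mathrm{polylog}(1/\sigma)$. Theorem 6(b) bounds the abstain rate by $2P(W)\le\sigma\,\mathrm{polylog}(1/\sigma)$. ∎

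## 9 From Active Learning to the Disagreement Coefficient

In general, $D$ can be bounded while $\theta$ grows polynomially (Example 1). We now show that this cannot happen for classes built from linear classifiers.

Fix a feature map $\phi:\mathcal X\to\mathbb R^k$. Let $h_w(x)=+1$ if $\langle w,\phi(x)\rangle\ge0$, and $h_w(x)=-1$ otherwise. A *threshold network class* has the form
$$\mathcal F=\{\psi(h_{w_1},\dots,h_{w_\ell}):\ \psi\in\Psi,\ w_1,\dots,w_\ell\in\mathbb R^k\},$$
where $\Psi$ is a set of Boolean functions of $\ell$ bits. Examples are halfspaces, polynomial threshold functions and intersections of $\ell$ halfspaces. Both $d$ and $|\Psi|$ are bounded in terms of $k$ and $\ell$.

**Lemma 16.** *Let $\mathcal F$ be a threshold network class. Let $V$ consist of the hypotheses that agree with $f\in\mathcal F$ on a given set of at most $n$ points. If $V\subseteq B(f,t)$, then*
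$$\Delta V\le|\Psi|\,(2n+2k+1)^{2k\ell}\,t.$$

**Proof.** Partition $\mathbb R^k$ into *faces* according to the signs, in $\{-,0,+\}$, of the $k$ coordinates of $w$ and of $\langle w,\phi(x)\rangle$ at the given points. The standard count for hyperplane arrangements bounds the number of faces by
$$\sum_{i\le k}2^i\binom{n+k}{i}\le(2n+2k+1)^k.$$
Choose a vector $w_\tau$ in each face $\tau$. Each face is a relatively open convex cone. Its closure $\bar\tau$ is a pointed polyhedral cone, and is generated by the vectors $w_{\tau'}$ with $\tau'\subseteq\bar\tau$.

For $\tau'\subseteq\bar\tau$ and $s>0$, the vector $w_{\tau'}+sw_\tau$ lies in $\tau$. Let $h_{\tau,\tau'}$ be the pointwise limit of its classifier as $s\downarrow0$.

We claim that for every $w\in\tau$ and $x\in\mathcal X$, some $\tau'\subseteq\bar\tau$ has $h_{\tau,\tau'}(x)=h_w(x)$. There are three cases.

- If $\phi(x)$ is orthogonal to $\tau$, any $\tau'$ works.
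- If $\langle w,\phi(x)\rangle\ne0$, some generator has an inner product of the same strict sign.
- Otherwise $h_w(x)=+1$. By relative openness, some vector of $\tau$ has a positive inner product with $\phi(x)$, and hence so does some generator.

Now let $x\in DIS(V)$, and choose $\psi(h_{w_1},\dots,h_{w_\ell})\in V$ that differs from $f$ at $x$. Let $\tau_i$ be the face of $w_i$. By the claim, some function $\psi(h_{\tau_1,\tau_1'},\dots,h_{\tau_\ell,\tau_\ell'})$ also differs from $f$ at $x$. This function is a pointwise limit of members of $V$, so by dominated convergence it is within distance $t$ of $f$. There are at most $|\Psi|(2n+2k+1)^{2k\ell}$ such functions, and a union bound finishes the proof. ∎

**Theorem 17.** *Let $\mathcal F$ be a threshold network class, let $P$ be arbitrary, and let $f\in\mathcal F$ and $r_0\in(0,1]$. Suppose that for every $\epsilon\ge r_0/(4(C+1))$, some $(C,\epsilon)$-accurate learner makes at most $N\ge1$ queries, with probability at least $0.9$, on the problem labeled by $f$. Then*
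$$\theta_f(r_0)=O\Big(\big(N\log^2(2/r_0)\big)^{2k\ell+1}\Big),$$
*where the implied constant depends only on $C$, $k$ and $\ell$.*

**Proof.** Let $J=1+\lceil\log_2(1/r_0)\rceil$. For each dyadic $s\in[r_0,1]$, apply Lemma 12 with $u=f$ and $\epsilon=s/(4(C+1))$. We get a set $G_s$ with $P(G_s)\le10Ns$. The set displayed in that lemma contains $f$, so
$$s/2<\rho(h,f)\le s\quad\Longrightarrow\quad\rho_{G_s}(h,f)>\frac{s}{4(C+1)}.\tag{3}$$
The sets $\{h\ne f\}\cap G_s$ form a family of VC dimension at most $d$. Hence there is an integer $\lambda=O(J)$ such that, for each $s$, a sample of $\lambda/s$ points from $P$ hits this set for every $h$ in (3), with probability at least $1-1/(10J)$.

Fix $r>r_0$ and put $t=20\lambda r$. If $t>1$, then $\Delta B(f,r)/r\le20\lambda$. Otherwise, for each dyadic $s\in[t,1]$, draw $\lambda/s$ points and keep those that fall in $G_s$. Let $V$ consist of the hypotheses that agree with $f$ on all kept points.

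With probability at least $0.9$ we have $V\subseteq B(f,t)$. The expected number of kept points is at most $10\lambda NJ$, so with probability at least $0.9$ there are at most $n=100\lambda NJ$ of them. Let $\mathcal G$ be the intersection of these two events.

We finish with the witness argument of [12, Lemma 47], which is also used in [9]. For $x\in DIS(B(f,r))$, choose $h_x\in B(f,r)$ with $h_x(x)\ne f(x)$. At most $2\lambda/t=1/(10r)$ points were drawn in total, so $h_x\in V$ with probability at least $0.9$. Thus, with probability at least $0.7$, the event $\mathcal G$ occurs and $x\in DIS(V)$. Integrating over $x$ and applying Lemma 16,
$$0.7\,\Delta B(f,r)\le\mathbb E[\mathbf 1_{\mathcal G}\,\Delta V]\le|\Psi|\,(2n+2k+1)^{2k\ell}\cdot20\lambda r.$$
Since $n=O(NJ^2)$, the theorem follows. ∎

**Corollary 18.** *For a threshold network class, any marginal and any $f\in\mathcal F$, the following are equivalent.*

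- *(a) Some active learner has exponential speedup, of any degree, at $f$.*
- *(b) $\theta_f(r)\le\mathrm{polylog}(1/r)$.*
- *(c) Active-ILESS has $R^*$ exponential speedup at $f$, in the sense of [9].*
- *(d) Some pointwise-competitive learner has a fast $R^*$ rejection rate at $f$, in the sense of [9].*

*For these classes, the conditions of Theorem 1 hold if and only if $\theta(r)\le\mathrm{polylog}(1/r)$.*

**Proof.** The equivalence of (b), (c) and (d) is the main result of [9], and (c) gives (a) with degree 2. A learner as in (a), run with $\delta=0.1$, is $(2,\epsilon)$-accurate and makes $\mathrm{polylog}(1/\epsilon)$ queries on the labels of $f$. Theorem 17 then gives (b).

Under condition (iv) of Theorem 1, Theorem 17 applies uniformly in $f$, so $\theta$ is polylogarithmic. Conversely, Lemma 2 with $A=DIS(B(f,r))$ gives $D(r)\le(60\max\{1,\theta(r/2)\})^d$. ∎

The dimension is fixed here. When it grows, aggressive learners for halfspaces can have a large advantage [10].

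## 10 Concluding Remarks

We have shown that agnostic exponential speedup, by any method, is equivalent to fast aggressive selective classification, and that the doubling number decides both. One committee-based learner achieves such a speedup whenever any learner does. For threshold networks of fixed size, the defensive algorithms of [9] already have this property.

Theorem 1 differs from the equivalence of [9] in two respects. It is uniform over $f^*$, although Corollaries 15 and 18 hold at a single $f^*$. It also allows an arbitrary degree in $R^*/\epsilon$, and Example 1 shows that it would be false with degree 2.

Our strategies are not computationally efficient, and we do not claim passive example complexity when the marginal is unknown. It remains open whether Corollary 18 extends to networks with ReLU or smooth activations.

## Appendix A. Examples

**Example 1 (Aggressive methods are stronger, and the degree must grow with $d$).** Fix $p\ge3$. For $k\ge1$ let $n_k=2^{2^k}$. Block $k$ contains *ruler points* $(i,j)\in[p]\times[n_k]$ and *tag points* $a\in[n_k]^p$. Each has mass $\mu_k=c\,n_k^{-p-1}$, where $c$ normalizes $P$. For each tag $a$, let $h_a$ be positive exactly on $a$ and on the ruler points $(i,j)$ of its block with $j\le a_i$. Let $\mathcal F$ consist of all $h_a$ and the constant $f_0\equiv-1$.

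A shattered set lies in one block, and contains at most one tag and one point of each ruler. Hence $d\le p+1$.

Distinct hypotheses of block $k$ are at distance $\mu_k(\|a-b\|_1+2)$, so each block has doubling number $O_p(1)$. Fix a radius $r$. A hypothesis in a block with $\mu_k>r$ is farther than $r$ from all others. The blocks with $(pn_k+1)\mu_k\le r/2$ lie in $B(f_0,r/2)$. Only $O_p(1)$ blocks remain, because $n_{k+1}\mu_{k+1}/\mu_k\to0$. Thus $D$ is bounded, and all conditions of Theorem 1 hold.

On the other hand, the ball of radius $(pn_k+1)\mu_k$ around $f_0$ has disagreement mass at least $n_k^p\mu_k$. So $\theta_{f_0}$ grows polynomially along a sequence of radii. By [9], no pointwise-competitive learner has a fast rejection rate.

Now put fair coins on the rulers of block $k$, the label $+1$ on a uniformly random tag of that block, and $-1$ elsewhere. Let $\epsilon=\mu_k/2$, so that $R^*/\epsilon=pn_k$. Excess risk at most $\epsilon$ requires identifying the tag, which $N$ queries achieve with probability at most $(N+1)/n_k^p$. Since $\log(1/\epsilon)=O(\log n_k)$, every exponential speedup has degree at least $p\ge d-1$.

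**Example 2 (Noiseless speedup is not enough).** Let block $k$ consist of the non-root nodes of a complete binary tree of depth $k$, each of mass $\mu_k=c\,4^{-k}$. A hypothesis is positive exactly on one root-to-leaf path in one block. Then $d=1$.

Without noise, a learner queries the two top nodes of each block with $k\mu_k>\epsilon$. It follows the positive path if it finds one, and otherwise returns the constant $-1$. This attains risk at most $\epsilon$ with $O(\log(1/\epsilon))$ queries.

However, all $2^k$ hypotheses of block $k$ lie in one ball of radius $2k\mu_k$. A ball of half this radius, centered in $\mathcal F$, contains at most $2^{k/2}$ of them. Hence $D(2k\mu_k)\ge2^{k/2}$, which is not polylogarithmic.

**Example 3 (The exponent in Theorem 13).** Take the non-root nodes of $d$ disjoint $b$-ary trees of depth $\ell$, all with equal mass $\mu$. A hypothesis selects one root-to-leaf path in each tree, so the VC dimension is $d$.

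Descend each tree by taking a majority of $O(\log(d\ell b))$ queries at every child of the current node. This uses $N=O(d\ell b\log(d\ell b))$ queries. With probability at least $0.9$, the vote agrees with $f^*$ at every examined node where $f^*$ errs with probability below $1/3$. A tree in which the descent fails then contributes at least $\mu/3$ to $R^*$, and at most $2\ell\mu$ to the distance from $f^*$. The learner is therefore $(C,\epsilon)$-accurate for every $\epsilon$, with $C=6\ell+1$.

Two hypotheses within half the diameter of the class share at least $d\ell/2$ nodes. A ball of that radius thus contains at most a fraction $(\ell+1)^db^{-d\ell/2}$ of the class. For large $b$, the doubling number is $N^{\Omega(dC)}$.

## Appendix B. Unknown Marginals

Under any marginal, Lemma 2 bounds the committees of Active-CLESS by $1+J(960/\epsilon)^d$ members. Its possible outputs therefore lie in a class $\mathcal F'\supseteq\mathcal F$ of finite VC dimension that does not depend on $P$.

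Draw a pool of examples with hidden labels. Make it so large that, with probability at least $1-\delta$, all risks in $\mathcal F'$ and all distances in $\mathcal F$ are within $\epsilon/1000$ of their empirical values. Run Active-CLESS on the empirical distribution of the pool.

For $r\ge\epsilon/64$, an empirical ball of radius $r$ lies in a true ball of radius $2r$. The latter is covered by $D(\epsilon/128)^3$ true balls of radius $r/4$, each contained in an empirical ball of radius $r/2$. So Theorem 10 holds for a pool-based learner that does not know $P$, with excess risk $2\epsilon$, failure probability $2\delta$, and $M=(480\kappa)^dD(\epsilon/128)^{24}$.

Similarly, CLESS uses $P$ only through the masses of sets defined by at most $1+(30c_2m/\gamma)^d$ hypotheses. A finite unlabeled sample estimates all these masses to within a small multiple of $\gamma/m$. Running CLESS with $\gamma/2$ on these estimates keeps it $\gamma$-competitive and changes only the constants in Theorem 6(a).
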